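\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\XI}{X_{\mathrm I}}
\newcommand{\XII}{X_{\mathrm{II}}}
\newcommand{\E}{\mathbb E}

\title{Constrained ASTRAL can need exponentially many genes,\\ and more genes can hurt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ASTRAL estimates a species tree by maximizing its quartet agreement with gene trees. Under the multispecies coalescent, the exact version needs $O(f^{-2}\log n)$ true gene trees, where $n$ is the number of species and $f\le1$ is the shortest internal branch length. Constrained versions use only a restricted set of bipartitions. ASTRAL-II enlarges this set with heuristics based on UPGMA and greedy consensus, and simulations have suggested that it shares the data requirement of the exact version. We formalize its published rules and prove that it does not. For small $f$ and large $n$, the worst-case requirement of both ASTRAL-I and ASTRAL-II is $\big(\Theta(f^{-2})+e^{\Theta(\min\{n,1/f\})}\big)\log n$ genes. It is $2^{(1+o(1))n}$ when $2^{-n/2}\le f=o(1/n)$. A lower bound exponential in $n$ also holds for most Yule trees with an even number of species, when the speciation rate is polynomial in $n$ and at least $n\log^2n$. Finally, we construct species trees on which the success probability of both methods moves between nearly one and nearly zero any prescribed number of times as genes are added.
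\end{abstract}

\section{Introduction}

Different regions of a genome can have different genealogies, and these gene trees need not agree with the tree of the species that carry them~\cite{maddison}. One cause is incomplete lineage sorting, which is described by the multispecies coalescent (MSC)~\cite{rannala}. In this model, lineages are traced toward the root of the species tree, and any two lineages in the same branch merge at rate one per coalescent unit. Short branches leave little time for mergers, so rapid radiations produce highly discordant gene trees.

ASTRAL~\cite{astral} looks for the species tree that agrees with the gene trees on as many four-leaf subtrees (quartets) as possible. This optimization problem is NP-hard~\cite{lafond}. Its exact solution, called ASTRAL*, is therefore usually replaced by the best tree whose bipartitions all lie in a constraint set $X$. ASTRAL-I takes $X$ to be the bipartitions of the gene trees. Because this set proved too small under high discordance, ASTRAL-II~\cite{astral2} adds bipartitions derived from a similarity matrix and from greedy consensus trees. ASTRAL-III~\cite{astral3} caps the number of additions.

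Shekhar, Roch and Mirarab~\cite{srm} determined the sample complexity of ASTRAL*. For $n$ species and a small shortest branch length $f$, order $f^{-2}\log n$ true gene trees are sufficient and, on some species trees, necessary. In their simulations on eight species, ASTRAL-II showed the same dependence on $f$. They left the requirement of the constrained versions open. They suggested that ASTRAL-I may need far more genes than ASTRAL*, and that the heuristics of ASTRAL-II largely close the gap.

The theory available for constrained versions concerns \emph{bipartition covers}, that is, samples in which every bipartition of the species tree occurs in some gene tree. Uricchio, Warnow and Rosenberg~\cite{uwr} bounded the number of genes that suffices for a cover. McNulty~\cite{mcnulty} recently improved their bound by showing that balanced trees leave the most lineages uncoalesced. Both are upper bounds, and both diverge as $f\to0$ with $n$ fixed. Even a lower bound for covers would not settle the case of ASTRAL-II, since the purpose of its heuristics is to supply bipartitions that no gene tree contains. We know of no lower bound for ASTRAL-II beyond order $f^{-2}\log n$.

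In this paper, we show that the guarantee of~\cite{srm} cannot be extended to ASTRAL-II, even with a polynomial loss. In the worst case ASTRAL-II needs a number of genes exponential in $\min\{n,1/f\}$, and ASTRAL-I matches this bound up to the constant in the exponent. We then show that an exponential requirement is typical of sufficiently fast Yule radiations with an even number of species. Last, we show that the accuracy of constrained ASTRAL is not monotone in the number of genes. It can be nearly certain to succeed on one sample size and nearly certain to fail on a larger one, and this can happen repeatedly on a single species tree.

\section{Theoretical bounds}\label{sec:bounds}

This section gives the definitions, the results and the main ideas. Complete proofs are in the appendix.

The species tree $S$ is rooted and binary, with $n$ leaves and shortest internal branch length $f$. The input consists of $m$ independent, error-free, unrooted gene trees drawn from the MSC, with one leaf per species. A method is \emph{correct} if it returns the unrooted topology of $S$. We identify a set $V$ of species with the bipartition $V|V^c$.

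Let $\hat p(xy|uv)$ be the fraction of gene trees that induce the quartet $xy|uv$. The \emph{score} of a tree is the sum of $\hat p$ over the quartets that it induces. The \emph{similarity} of two species is
\[
\hat s(x,y)=\sum_{\{u,v\}}\hat p(xy|uv).
\]
UPGMA repeatedly merges the two clusters with the largest average similarity. The greedy consensus $G_\tau$ scans the gene tree bipartitions of frequency at least $\tau$, from most to least frequent, and keeps each one that is compatible with those already kept. The \emph{sides} of a polytomy are the leaf sets of the components left by deleting it.

Let $\XI$ be the set of gene tree bipartitions. Let $\XII$ consist of $\XI$, the bipartitions of the UPGMA tree of $\hat s$, and all bipartitions obtained by resolving a polytomy of $G_\tau$, for any $\tau\in\{0\}\cup[1/100,1/3]$, in one of the following ways. In (R2)--(R4), one representative species is first chosen from each side.
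\begin{itemize}
\item[(R1)] Run UPGMA with the sides as initial clusters.
\item[(R2)] Use the UPGMA tree of the representatives.
\item[(R3)] Use any refinement of the greedy consensus, with threshold $0$, of the gene trees restricted to the representatives.
\item[(R4)] Use the caterpillar that starts at a representative $x$ and lists the others by decreasing similarity to $x$.
\end{itemize}
These are the rules of~\cite{astral2} for complete binary gene trees (see also~\cite{astral3,review}). ASTRAL-II uses seven thresholds and a limited number of random choices. In $\XII$ we allow \emph{all} choices of representatives, refinements and tie-breaking.

By \emph{constrained ASTRAL} we mean any method that picks a set $X$ with $\XI\subseteq X\subseteq\XII$ and returns a binary tree of maximum score among those whose bipartitions lie in $X$. Every theorem below holds for all such methods, and so for both ASTRAL-I and ASTRAL-II.

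\subsection{Upper bounds}

We begin with the benchmark for our lower bounds.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every species tree with $f\le1$ and every $\epsilon\in(0,1)$, constrained ASTRAL is correct with probability at least $1-\epsilon$ if
\[
m\ge C\Big(f^{-2}+\min\big\{n2^n,\ e^{27/f}\big\}\Big)\log\frac n\epsilon .
\]
\end{theorem}

The term $f^{-2}$ comes from~\cite{srm}, and $e^{27/f}$ is a crude evaluation of the bound of~\cite{uwr}. For the term $n2^n$, we show in Appendix~\ref{app:upper} that a true clade is at least as likely to appear in a gene tree as it would be under a star species tree. The cost of a cover therefore stays bounded as $f\to0$.

\subsection{Lower bounds}

\subsubsection{Worst-case species trees}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,f_0>0$ such that the following holds for every $\rho\in(0,1)$, all $n\ge n_0(\rho)$ and all $f\le f_0$.
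\begin{itemize}
\item[(a)] There is a species tree with $n$ leaves and shortest branch length $f$ on which constrained ASTRAL is correct with probability at most $\rho$ for every
\[
m\le\max\big\{\tfrac18f^{-2},\ e^{c\min\{n,1/f\}}\big\}\log n .
\]
\item[(b)] If $f\le c/n$, there is such a tree on which the same holds for every
\[
m\le 2^n\exp\big(-C(fn^2+\sqrt n\,)\big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $f=n^{-3/2}$, ASTRAL* needs $O(n^3\log n)$ genes, whereas ASTRAL-II can need $2^{n-O(\sqrt n)}$. The exponential rate is that of the number of all bipartitions.
\end{remark}

The proof (Appendix~\ref{app:lower}) uses a radiation in which all species but two belong to cherries. The two exceptions, which we call \emph{decoys}, lie on opposite sides of a balanced true bipartition that is exponentially rare among gene trees. They mislead all the heuristics at once. Greedy consensus pairs the decoys after it has accepted the true cherries. UPGMA pairs them because each is the species most similar to the other. Every caterpillar reaches the decoy on the wrong side before it has exhausted its own side.

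\subsubsection{Random species trees}

Under the Yule model with rate $\lambda$, we start from a root with two lineages, let every lineage split at rate $\lambda$ per coalescent unit, and stop at $n$ lineages.

\begin{theorem}\label{thm:yule}
For every $\rho\in(0,1)$ there are $c_\rho>0$ and $n_0$ such that the following holds for all even $n\ge n_0$ and all $\lambda\ge n\log^2n$. With probability at least $1-\rho$, the Yule tree is a species tree on which constrained ASTRAL is correct with probability at most $\rho$ for every $m$ with
\[
\lambda^2\log^2n\le m\le e^{c_\rho n}.
\]
\end{theorem}

\begin{remark}
A union bound over the exponential lifetimes of the first $2n-2$ lineages gives $f\ge1/(\lambda n\log n)$ with probability tending to one. By~\cite{srm}, ASTRAL* then needs only $O(\lambda^2n^2\log^3n)$ genes. The gap is thus exponential whenever $\lambda$ is also bounded by a polynomial in $n$.
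\end{remark}

Here no decoys are planted (Appendix~\ref{app:yule}). Greedy consensus matches all species in pairs, which rules out clades of odd size. To first order, the similarity of two species is their shared branch length minus a penalty for each of them. A Yule tree contains short branches above large clades where these penalties reverse the correct order. Related effects are known. Greedy consensus can be misled under the MSC~\cite{degnan}, and UPGMA can fail on distances that are not clock-like. Rhodes~\cite{rhodes} showed that the quartet counts of a single tree define a tree metric.

\subsubsection{More genes can hurt}

\begin{theorem}\label{thm:osc}
For every $k\ge1$ and $\rho\in(0,1/2)$, there are a species tree and integers
\[
m_1<m_1'<m_2<m_2'<\dots<m_k<m_k'
\]
such that, for each $i$, constrained ASTRAL is correct with probability at least $1-\rho$ when $m=m_i$, and with probability at most $\rho$ when $m=m_i'$. On the same tree, ASTRAL* is correct with probability at most $\rho$ for every $m\in[m_1,m_k']$. By shortening some branches, $m_k'$ can be made arbitrarily large while $n$ and the other integers stay fixed.
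\end{theorem}

\begin{remark}
In particular, the constrained search can succeed on a sample that is smaller, by an arbitrarily large factor, than one on which exact optimization still fails.
\end{remark}

The proof (Appendix~\ref{app:osc}) uses the decoys to hide the two \emph{false} resolutions of a very short branch. Both are more balanced than any true clade of their radiation, so they enter $\XI$ later. Until then, the branch is resolved correctly because there is no alternative. Once they enter, noise decides among the resolutions until the sample is large enough to detect the branch. We combine radiations in which these changes occur at different sample sizes.

\subsection{Summary of results}

Fix a version of constrained ASTRAL. Let $m^*(n,f)$ be the least sample size from which onward it is correct with probability at least $0.9$ on every species tree with parameters $n$ and $f$. For small $f$ and large $n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
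\[
m^*(n,f)=\Big(\Theta(f^{-2})+e^{\Theta(\min\{n,1/f\})}\Big)\log n .
\]
They also give $m^*(n,f)=2^{(1+o(1))n}$ when $2^{-n/2}\le f=o(1/n)$. In that range, the heuristics do not even improve the base of the exponential. Theorem~\ref{thm:osc} shows that, on a given tree, success at one sample size does not imply success at larger ones.

\section{Discussion}

\subsection{Scope of the results}

We analyzed the rules stated in Section~\ref{sec:bounds}, and not the code of a particular release. Capping or subsampling the additions, as ASTRAL-III does, keeps $X$ between $\XI$ and $\XII$. Our lower bounds do not cover extra trees supplied by the user, constraint sets built by other methods~\cite{fastral}, or the placement-based search of~\cite{wastral}. We have not determined the constant in the exponent $\Theta(1/f)$, or the requirement on Yule trees with a fixed speciation rate.

\subsection{Relation to earlier simulations}

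The simulations of~\cite{srm} could not have revealed the gap. By Lemma~\ref{lem:star}, each bipartition of an eight-species tree appears in a gene tree with probability at least $1/105$, whatever the branch lengths. One thousand genes then form a cover with probability above $0.999$, while the shortest branches in those simulations required tens of thousands. Those experiments located the required sample size by binary search. Theorem~\ref{thm:osc} gives no reason to doubt their outcome, but it shows that the monotonicity behind such a search fails on general trees.

\subsection{Practical implications}

Our examples are extreme radiations and our constants are not optimized, so the theorems do not predict error rates on real data. They do show that the search space can be the obstacle long after the quartet frequencies have identified the species tree.

This obstacle can be removed in polynomial time. With $O(f^{-2}\log n)$ genes, the most frequent topology of every quartet is correct with high probability~\cite{srm}. The species tree can then be assembled from these topologies by inserting one leaf at a time, and adding its $n-3$ bipartitions to $X$ restores the guarantee of ASTRAL*. In contrast, no number of additional rounds of (R1)--(R4) does so.

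\appendix
\section{Proofs}

\subsection{Notation and definitions}

The letter $C$ denotes absolute constants. The \emph{stem} of a clade $V$ of the species tree is the branch above it, and $\ell_V$ is its length. For distinct leaves $x,y$, let $w(x,y)$ be the distance from their most recent common ancestor to the root. Put
\[
\Lambda=\sum_{\{x,y\}}w(x,y)=\sum_V\ell_V\binom{|V|}2 .
\]
For any proper subset $V$ of the leaves, $\kappa(V)$ is the probability that $V$ is a clade of the rooted gene tree. The unrooted gene tree contains $V|V^c$ exactly when $V$ or $V^c$ is such a clade.

We use three standard facts. First, if the unrooted species tree induces $xy|uv$ with internal length $d\ge0$, the gene tree probabilities are~\cite{adr}
\begin{equation}\label{eq:quartet}
p(xy|uv)=1-\tfrac23e^{-d},\qquad p(xu|yv)=p(xv|yu)=\tfrac13e^{-d}.
\end{equation}
Second, when $u+v$ lineages coalesce in one population, $u$ specified lineages form a clade with probability (see, e.g.,~\cite{zds})
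\begin{equation}\label{eq:phi}
\Phi(u,v)=\frac{2(u+v)}{u(u+1)}\binom{u+v}{u}^{-1}=\frac{2\,(u-1)!\,v!}{(u+1)(u+v-1)!}\qquad(u,v\ge1).
\end{equation}
The function $\Phi$ is nonincreasing in each argument, and
\[
\Phi(1,v)=1,\quad \Phi(2,v)=\tfrac{2}{3(v+1)},\quad \Phi(3,v)=\tfrac1{(v+1)(v+2)},\quad \Phi(u,1)=\tfrac2{u(u+1)}.
\]
Third, we use Chernoff's bound in the following form. If an event has probability $p\notin(t/2,2t)$, its frequency in $m$ trials is strictly on the same side of $t$ as $p$, except with probability at most $e^{-mt/6}$.

As in~\cite{srm}, we use \emph{long} branches to make parts of a tree independent. We carry out the proofs with these branches infinite. The set of species below a long branch is then a clade of every gene tree, and the rooted gene trees of disjoint such sets are independent. Each construction concerns finitely many values of $m$. Sufficiently large finite lengths therefore change the law of the input by an arbitrarily small amount in total variation, and the conclusions carry over.

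\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}\label{lem:star}
If $V$ is a proper clade of the species tree, then $\kappa(V)\ge\Phi(|V|,n-|V|)\ge1/(n2^n)$.
\end{lemma}

\begin{proof}
Run the coalescent one branch at a time, children before parents, and end with the root population. Let $u$ and $v$ be the current numbers of lineages ancestral to $V$ and to $V^c$. Consider the process equal to $\Phi(u,v)$, frozen at $1$ when $u=1$, and set to $0$ for good if lineages of different kinds merge before then. Its final value is the indicator that $V$ is a clade.

In a branch that holds only one kind of lineage, the process cannot decrease. Since $V$ is a clade of the species tree, any other branch holds all $u$ lineages of $V$, together with some $j\le v$ others. By~\eqref{eq:phi}, for $u\ge2$ the drift there is $\Phi(u,v)D(j)$, where
\[
D(j)=\frac{(u+1)v+u-1}{2}+\binom j2\frac{u-1}{v}-uj .
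\]
The three terms come from mergers within $V$, within $V^c$, and between the two. We have $D(v)=0$, and $D(j+1)-D(j)=j(u-1)/v-u<0$ for $j<v$. So $D(j)\ge0$, and the process is a bounded submartingale. This proves the first inequality. The second follows from~\eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
As observed in~\cite{uwr}, a true clade $V$ appears if its lineages coalesce within its stem. Hence $\kappa(V)\ge P(\sum_{j\ge2}\tau_j\le f)$, where the $\tau_j$ are independent exponentials with rates $\binom j2$. Let $K=\lceil8/f\rceil\le9/f$. The sum over $j>K$ has mean $2/K\le f/4$, so it is at most $f/2$ with probability at least $1/2$. For $j\le K$, the inequality $1-e^{-x}\ge x/3$ on $[0,9/4]$ gives $P(\tau_j\le f/(2K))\ge2j(j-1)/(3K^2)$. Using $K!\ge(K/e)^K$, we obtain
\[
\kappa(V)\ge\frac12\prod_{j=2}^K\frac{2j(j-1)}{3K^2}\ge\frac12e^{-3K}\ge\frac12e^{-27/f}.
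\]
With Lemma~\ref{lem:star} and a union bound, this shows that $\XI$ contains all bipartitions of $S$ with probability at least $1-\epsilon/2$. As in~\cite{srm}, \eqref{eq:quartet} and Hoeffding's inequality show that, with probability at least $1-\epsilon/2$, the true topology of every quartet is strictly the most frequent. On both events $S$ is feasible and is the unique tree of maximum score.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first estimate clade probabilities in a radiation. We then show that the decoys hide a bipartition from all the heuristics once the sample is moderately large. Smaller samples are handled separately.

\begin{lemma}\label{lem:clade}
Consider a rooted species tree with $N\ge3$ leaves and $\Lambda\le N/24$. Let $V$ be a nonempty proper subset of its leaves, and let $k=\min\{|V|,N-|V|\}$.
\begin{itemize}
\item[(i)] If $x,y\in V$ are distinct, then $\kappa(V)\le w(x,y)+C/N$.
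\item[(ii)] If three leaves of $V$ have pairwise values $w_1\le w_2\le w_3$, then $\kappa(V)\le C(w_2+1/N)(w_3+1/N)$.
\item[(iii)] If $w\le1/(8N)$ on every pair that contains $x$ or $y$, then $\kappa(\{x,y\})\ge1/(2N)$.
\item[(iv)] $\displaystyle \frac2N\binom Nk^{-1}e^{-\Lambda}\le\kappa(V)\le N\binom Nk^{-1}e^{3\Lambda N/k}$.
\end{itemize}
\end{lemma}

\begin{proof}
Order the leaves and label each lineage by its least leaf. Give each pair of leaves an independent rate-one exponential clock, which starts at their common ancestor in the species tree and runs upward. When a clock rings and both labels are still in use, merge the two lineages. By memorylessness, this generates the MSC.

Let $\Gamma$ be the graph of pairs whose clocks ring below the root, and let $|\Gamma|$ be its number of edges. Its edges are independent, with probabilities $1-e^{-w(x,y)}\le w(x,y)$. Consequently,
\begin{equation}\label{eq:gamma}
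P(|\Gamma|=0)=e^{-\Lambda},\qquad \E\,t^{|\Gamma|}\le e^{t\Lambda}\ \ (t\ge1),\qquad P(|\Gamma|>N/4)\le e^{3\Lambda-N/4}\le e^{-N/8}.
\end{equation}
Let $\nu(A)$ be the number of components of the subgraph induced on $A$, so that $\nu(A)\ge|A|-|\Gamma|$. We claim that, for every nonempty $V'\subseteq V$,
\begin{equation}\label{eq:comp}
\kappa(V)\le\E\,\Phi\big(\nu(V'),\nu(V^c)\big).
\end{equation}
If $V$ is a clade, then $V'$ is a clade of the gene tree restricted to $V'\cup V^c$. That restriction has the law obtained by running the construction on these leaves alone. In that run, $V'$ can become a clade in two ways. It may coalesce completely below the root, in which case $\nu(V')=1$. Otherwise no lineages of different kinds merge below the root, and at least $\nu(V')$ and $\nu(V^c)$ lineages of the two kinds enter the root population. Monotonicity of $\Phi$ gives~\eqref{eq:comp}.

If $|V|>N/2$, take $V'=V$. The formula for $\Phi(u,1)$ and~\eqref{eq:gamma} give $\kappa(V)\le C/N^2$, which implies (i) and (ii). If $|V|\le N/2$, then $\nu(V^c)\ge N/4$ except with probability $e^{-N/8}$. Taking $V'=\{x,y\}$ gives (i). Now let $V'$ consist of the three leaves in (ii). It spans at least one edge with probability at most $3w_3$, and at least two with probability at most $3w_2w_3$. Thus $\kappa(V)\le C/N^2+Cw_3/N+3w_2w_3$, which gives (ii).

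In (iii), both leaves are isolated in $\Gamma$ with probability at least $3/4$. They then reach the root untouched and form a clade with probability at least $2/(3N)$.

The lower bound in (iv) follows from~\eqref{eq:phi} on the event $|\Gamma|=0$. For the upper bound, write $\nu(V)=|V|-i$ and $\nu(V^c)=|V^c|-j$, so that $i+j\le|\Gamma|$. Falling factorials satisfy $(s)_i\ge(s!)^{i/s}\ge(s/3)^i$. Therefore
\[
\Phi\big(\nu(V),\nu(V^c)\big)\le N\binom Nk^{-1}\frac{(N)_{i+j}}{(|V|)_i\,(|V^c|)_j}\le N\binom Nk^{-1}\Big(\frac{3N}k\Big)^{|\Gamma|},
\]
and we conclude by~\eqref{eq:gamma} and~\eqref{eq:comp}.
\end{proof}

\paragraph{The gadget.} Fix a sufficiently small absolute constant $\gamma\le10^{-3}$, and then a sufficiently large $N_0$. Let the parameters $N,\eta,f$ satisfy
\begin{equation}\label{eq:param}
N\ge N_0,\qquad N^{-1/2}\le\eta\le\gamma,\qquad f\le\gamma\eta/N .
\end{equation}
A \emph{gadget} is a rooted tree on a set $Y=\{a,b\}\cup A_1\cup A_2\cup A_3\cup A_4$ of $N$ leaves. The leaves $a,b$ are the decoys. Each \emph{block} $A_i$ has at least $N/10$ leaves, all grouped into cherries with stems of length $\eta$. The cherries of a block are the tips of a balanced binary tree, in which sibling subtrees differ by at most one cherry and all remaining branches have length $f$. A rooted binary \emph{top tree} joins the four blocks and the two decoys. Its eight branches that do not end in a decoy have length at most $f$. The gadget hangs from a long branch, and at least two species lie outside it.

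We compute $w$, $\Lambda$ and $\kappa$ in the gadget viewed as a rooted tree by itself. Then $\kappa(V)$ is also the probability of the bipartition $V|V^c$, for $V\subsetneq Y$. A clade at depth $d\ge1$ in $A_i$ with two or more cherries has at most $2|A_i|/2^d$ leaves. These clades contribute at most $f|A_i|^2$ to $\Lambda$ in total, and the top tree contributes at most $4fN^2$. Hence
\begin{equation}\label{eq:lambda}
\Lambda\le\eta N/2+5fN^2\le\eta N ,
\end{equation}
and Lemma~\ref{lem:clade} applies. We call a set \emph{hidden} if it is the union of one decoy and two blocks.

\begin{lemma}\label{lem:hide}
Suppose that a species tree with $n$ leaves contains a gadget, and that $m\ge\frac18f^{-2}\log n$, where $f$ is the parameter in~\eqref{eq:param}. With probability at least $1-n^{-2}$, no hidden set of the gadget belongs to $\XII\setminus\XI$.
\end{lemma}

\begin{proof}
By~\eqref{eq:param}, $m\ge N^2\log n/(8\gamma^2\eta^2)$. Let $o\notin Y$ and $Y^+=Y\cup\{o\}$. Since $Y$ is a clade of every gene tree, the restrictions to $Y^+$ do not depend on the choice of $o$.

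\paragraph{Step 1: greedy consensus.} Pairs that contain a decoy have $w\le4f$. Pairs that are not cherries have $w\le f(\log_2N+5)$, and cherries exceed this bound by at most $\eta$. A cherry coalesces in its stem with probability at least $\eta/2$. For $V\subsetneq Y$ with $|V|\ge2$, Lemma~\ref{lem:clade}(i)--(iii) therefore gives
\[
\begin{array}{ll}
\eta/2\le\kappa(V)\le2\eta\le1/200 &\text{if $V$ is a cherry of the gadget},\\[2pt]
\kappa(V)\le C(\log N)/N\le\eta/8 &\text{otherwise},\\[2pt]
\kappa(V)\le C\eta/N\le1/(8N) &\text{if $V$ contains a decoy and $|V|\ge3$},\\[2pt]
\kappa(V)\ge1/(2N) &\text{if $V=\{a,b\}$}.
\end{array}
\]
Apply Chernoff's bound with $t=1/100$ and $t=\eta/4$ to all these sets, and with $t=1/(4N)$ to those in the last two lines. The total failure probability is at most $3\cdot2^Ne^{-m/(24N)}\le n^{-2}/2$. Assume that no failure occurs.

Every gene tree bipartition has a side contained in $Y$ or in $Y^c$. A subset of $Y$ can therefore be blocked in the greedy scan only by another subset of $Y$. This holds both for the full gene trees and for their restrictions to $Y^+$. Among the sets $V$ above, the cherries come first and are all accepted. A set incompatible with $\{a,b\}$ contains exactly one decoy. If it has two elements, it conflicts with a cherry and is rejected. If it has more, it is less frequent than $\{a,b\}$. So the greedy consensus with threshold $0$ contains $\{a,b\}$, both on all species and on $Y^+$.

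For $\tau\ge1/100$, the tree $G_\tau$ contains $Y$ and none of the sets $V$. It thus has a polytomy whose sides are $Y^c$ and the single leaves of $Y$.

\paragraph{Step 2: similarities.} We show that, with probability at least $1-n^{-2}/2$, the following hold for each decoy $z$:
\begin{align}
\hat s(x,z)&>\hat s(x,y)&&\text{for every block $A_i$, all $y\in A_i$ and all species $x\notin A_i\cup\{z\}$},\label{eq:s1}\\
\hat s(a,b)&>\hat s(z,o)&&\text{for all $o\notin Y$}.\label{eq:s2}
\end{align}
Let $\hat q$ be the similarity computed from the gene trees restricted to $Y^+$. For $x,y\in Y$, let $\hat t(x,y)=\sum_{u\in Y\setminus\{x,y\}}\hat p(xy|uo)$. Put $n'=n-N\ge2$. Sorting quartets by their number of leaves outside $Y$ gives, for $x,y\in Y$,
\[
\hat s(x,y)=\binom{n'}2+(n'-1)\,\hat t(x,y)+\hat q(x,y),\qquad \hat s(x,o)=r_o+\hat q(x,o),
\]
where $r_o\le\binom{n'}2$ does not depend on $x$. It is therefore enough to show that
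\begin{equation}\label{eq:three}
\hat q(x,z)-\hat q(x,y),\qquad \hat t(x,z)-\hat t(x,y),\qquad \hat t(a,b)+\hat q(a,b)-\hat q(z,o)
\end{equation}
are positive. Here $x,y,z$ are as in~\eqref{eq:s1}, with $x\in Y^+$ in the first expression and $x\in Y$ in the second.

We first compute the means when the eight top branches have length zero. In the unrooted species tree on $Y^+$, the leaves $a,b,o$ are then attached to one central vertex. In this tree, let $w(u,v)$ be the length shared by the paths from that vertex to $u$ and to $v$. By~\eqref{eq:quartet} and the symmetry among $a,b,o$, the third expression has mean $(N-2)/3$. The first has mean
\begin{equation}\label{eq:diff}
\sum_{\{u,v\}}\big[p(xz|uv)-p(xy|uv)\big]+\sum_u\big[p(xz|yu)-p(xy|zu)\big],
\end{equation}
where $u,v\in Y^+\setminus\{x,y,z\}$. The mean of the second expression consists of those terms of~\eqref{eq:diff} that involve $o$.

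All terms of~\eqref{eq:diff} are nonnegative. In the second sum, the paths from $x$ to $y$ and from $z$ to $u$ meet at the central vertex, so $xy|zu$ has the smallest of the three probabilities. In the first sum there are three cases.
\begin{itemize}
\item If $u,v\notin A_i$, replacing $z$ by $y$ changes only a pendant branch, and the term is zero.
\item If $u,v\in A_i$, then $p(xz|uv)=1-\frac23e^{-w(u,v)}$. This is at least $p(xy|uv)$, because the branches separating $\{x,y\}$ from $\{u,v\}$ have total length at most $w(u,v)$.
\item If $u\in A_i$ and $v\notin A_i$, the two quartets are $xv|zu$ and $xv|yu$, with internal lengths $w(x,v)$ and $w(x,v)+w(y,u)$. The term equals $\frac13e^{-w(x,v)}(1-e^{-w(y,u)})$.
\end{itemize}
In the last case the term is at least $\eta/6$ when $u$ is the cherry partner of $y$ and $w(x,v)=0$. We may take for $v$ any leaf of a block that contains neither $x$ nor $y$. If $x\ne o$, we may also take $v=o$. The first two means are thus at least $\eta N/60$ and $\eta/6$.

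Each expression in~\eqref{eq:three} is a signed sum of at most $Q$ quartet frequencies, with $Q=N^2$, $2N$ and $N^2$, respectively. We have shown that its mean is at least $Q\eta/(60N)$. Restoring the top branches changes each quartet probability by at most $8f\le8\gamma\eta/N$, so the true mean is at least $Q\eta/(120N)$. By Hoeffding's inequality, the expression fails to be positive with probability at most $\exp\big(-\frac m2(\frac{\eta}{120N})^2\big)$. For small $\gamma$, a union bound over the $O(N^2)$ expressions completes the step.

\paragraph{Step 3: the rules.} Let $U$ be hidden. It is incompatible with $\{a,b\}$, so by Step 1 it does not arise from any resolution of $G_0$. For $\tau\ge1/100$, it can arise only at the polytomy found in Step 1, because any other polytomy has all of $Y$ in one side. The representatives there form a set $Y^+$, and Step 1 excludes (R3).

By~\eqref{eq:s1} with $\{x,z\}=\{a,b\}$, and by~\eqref{eq:s2}, each decoy is strictly more similar to the other than to any third species. So in any run of UPGMA in which $a$ and $b$ start as singletons, the first merger involving either one joins them. This excludes (R1), (R2) and the UPGMA tree of all species.

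Finally, consider a caterpillar on $Y^+$ that starts at $x$. To contain $U$, it must list the whole side of $x$ first. That side contains a block $A_i$ with $x\notin A_i$, and the other side contains a decoy $z$. By~\eqref{eq:s1}, $z$ is listed before the leaves of $A_i$. This excludes (R4).
\end{proof}

For small samples we use the triplet construction of~\cite{srm}. The next lemma checks that it applies to the constrained search.

\begin{lemma}\label{lem:triplet}
Suppose that the species tree contains at least $\sqrt n$ disjoint clades $((x,y),z)$, each with internal length $f\le1/2$ and a long stem. If $1\le m\le\frac18f^{-2}\log n$, constrained ASTRAL is correct with probability at most $\exp(-n^{1/4}/9)$.
\end{lemma}

\begin{proof}
For one triplet, let $F$ be the event that $\{x,z\}$ occurs in more gene trees than $\{x,y\}$. On $F$ we have $\{x,z\}\in\XI$, and exchanging $y$ and $z$ in $S$ increases the score. The new tree is feasible whenever $S$ is, so the output is not $S$.

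Let $P_0$ be the law under which the three resolutions are equally likely. Conditioning on all genes but the last shows that the two counts are equal with $P_0$-probability at most $1/3$. Hence $P_0(F)\ge1/3$. With $\theta=1-e^{-f}$, the true probabilities are $(1+2\theta)/3$, $(1-\theta)/3$ and $(1-\theta)/3$. The Cauchy--Schwarz inequality gives
\[
\frac19\le P_0(F)^2\le P(F)\Big(1+\frac{2\theta^2}{1+\theta-2\theta^2}\Big)^m\le P(F)\,e^{2mf^2}\le P(F)\,n^{1/4}.
\]
The events $F$ of different triplets are independent, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use gadgets with $N\equiv2\pmod 8$, four equal blocks, and top tree
\[
\big((a,(A_1,A_2)),\,(b,(A_3,A_4))\big),
\]
whose eight branches have length $f$. The hidden set $U=\{a\}\cup A_1\cup A_2$ is a true clade with $N/2$ leaves. By Lemma~\ref{lem:clade}(iv) and~\eqref{eq:lambda},
\begin{equation}\label{eq:rare}
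\kappa(U)\le N(N+1)\,2^{-N}e^{6\eta N}\le e^{-N/2}.
\end{equation}
The species tree consists of $r$ such gadgets, $\lceil\sqrt n\,\rceil$ triplets and enough single leaves to reach $n$. They are joined in any way by long branches. Lemma~\ref{lem:triplet} covers $m\le\frac18f^{-2}\log n$. For larger $m$, the conclusion of Lemma~\ref{lem:hide} holds for all gadgets with probability at least $1-1/n$. A correct output then requires each of the $r$ sets $U$ to occur in a gene tree. So the probability of a correct output is at most
\begin{equation}\label{eq:succ}
\frac1n+\big(1-(1-\kappa(U))^m\big)^r .
\end{equation}

\paragraph{Part (a).} Let $N$ be the largest admissible integer not exceeding $\min\{n/2,\gamma^2/f\}$, and put $\eta=\gamma$ and $r=\lfloor n/(2N)\rfloor$. For small $f_0$ and large $n$, \eqref{eq:param} holds and $N/4\ge c\min\{n,1/f\}$. Let $m\le e^{N/4}\log n$. If $N\ge\sqrt n$, the second term of~\eqref{eq:succ} is at most $m\kappa(U)\le e^{-\sqrt n/4}\log n$. If $N<\sqrt n$, then $r\ge\sqrt n/3$ and $(1-\kappa(U))^m\ge e^{-2m\kappa(U)}\ge n^{-1/4}$. The second term is then at most $\exp(-n^{1/4}/3)$. Both bounds tend to zero uniformly in $f$.

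\paragraph{Part (b).} Take $r=1$, the largest admissible $N\le n-3\lceil\sqrt n\,\rceil$, and $\eta=\max\{N^{-1/2},fN/\gamma\}$. Then~\eqref{eq:param} holds for large $n$, provided $c\le\gamma^2$. By~\eqref{eq:rare}, $\kappa(U)\le2^{-n}\exp(C'(fn^2+\sqrt n))$ for an absolute constant $C'$. With $C=C'+1$, the second term of~\eqref{eq:succ} is at most $m\kappa(U)\le e^{-\sqrt n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:yule}}\label{app:yule}

Let $S_n$ be the tree of a rate-one Yule process at the time $T_n$ when it reaches $n$ lineages. In this section $\ell_V$ and $w$ refer to $S_n$, and the species tree is $S_n$ with all lengths divided by $\lambda$. Define
\[
\pi(x)=\sum_{V\ni x}\ell_V\,\frac{|V|-1}{n-2},\qquad \sigma(x,y)=w(x,y)-\pi(x)-\pi(y),
\]
where $V$ ranges over the proper clades. We will see that $\sigma$ is the first-order term of the similarity.

A \emph{$\delta$-trap} is a clade $W=(V_1,(V_2,V_3))$ with the following properties. We call $U=V_2\cup V_3$ its \emph{target}.
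\begin{itemize}
\item[(T1)] $|U|\ge\delta n$ and $|W|\le n/2$.
\item[(T2)] For each $V\in\{V_1,V_2,V_3,W\}$, we have $\sigma(x,x')\ge\sigma(x,y)+\delta$ for all distinct $x,x'\in V$ and all $y\notin V$.
\item[(T3)] For all $x_j\in V_j$, we have $\pi(x_2)\ge\pi(x_1)+\ell_U+\delta$ and $\pi(x_3)\ge\pi(x_2)+\delta$.
\end{itemize}

\begin{lemma}\label{lem:traps}
For every $\rho>0$ there is $\delta>0$ such that, for all large $n$, with probability at least $1-\rho$ the tree $S_n$ has three disjoint $\delta$-traps whose targets have odd size.
\end{lemma}

\begin{proof}
\emph{Step 1: penalties inside a subtree.} The number of descendants of one lineage after time $t$, multiplied by $e^{-t}$, is a martingale. It converges almost surely and in $L^2$ to a standard exponential variable~\cite{an}. By Doob's inequality, its supremum has second moment at most $8$.

Consider the subtree of a speciation vertex, a time $t$ after that speciation. Let $\mu$ be the limit of $e^{-t}$ times its number of leaves. This is a sum of two independent exponentials, so it has unbounded support. Let
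\[
\zeta=\limsup_{t\to\infty}\ e^{-t}\max_x\sum_{V\ni x}\ell_V(|V|-1),
\]
where $x$ ranges over the leaves and $V$ over the proper clades of the subtree. The inner sum is at most the sum, over integers $0\le i\le t$, of the largest number of time-$t$ descendants of a lineage alive at time $i$. On average $2e^i$ lineages are alive at time $i$. Bounding a maximum by the square root of a sum of squares, we obtain $\E\zeta\le\sum_{i\ge0}e^{-i}(16e^i)^{1/2}<\infty$.

We can therefore choose constants $1=K_0<K_1<K_2<K_3$ so that each of the conditions
\begin{equation}\label{eq:type}
5e^5K_{j-1}\le\mu\le K_j,\qquad\zeta\le K_j\qquad(j=1,2,3)
\end{equation}
has positive probability.

\smallskip
\emph{Step 2: good lineages.} Call a lineage alive at time $T_J$ \emph{good} if it next splits after a time in $[1,2]$ and gives rise to a clade $W=(V_1,(V_2,V_3))$ with the following properties. The stem of $U=V_2\cup V_3$ has length at most $1/J$, each $V_j$ has a stem of length in $[1,2]$, and the root of $V_j$ satisfies condition $j$ of~\eqref{eq:type}. These requirements are independent. So the $J$ lineages are good independently, each with probability at least a constant multiple of $1/J$.

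Let $M$ be the limit of $e^{-(t-T_J)}$ times the total number of lineages at time $t$. It is a sum of $J$ independent standard exponentials. Fix an integer $R$, and let $E_J$ be the event that at least $R$ lineages are good and $J/2\le M\le2J$. The first requirement has probability bounded away from zero as $J\to\infty$, and the second has probability tending to one. Hence $\liminf_JP(E_J)>0$.

The event $E_J$ is independent of the history $\mathcal F_J$ up to time $T_J$. For $E=\bigcup_{J\ge32K_3}E_J$, we thus have $P(E\mid\mathcal F_J)\ge P(E_J)$ for all large $J$. By L\'evy's zero--one law, the left side converges almost surely to the indicator of $E$. It follows that $P(E)=1$.

\smallskip
\emph{Step 3: good lineages give traps.} Suppose that $E_J$ occurs with $J\ge32K_3$, and fix a good lineage. The root of $V_j$ occurs at a time $d_j\in[2,5]$ after $T_J$. As $n\to\infty$, we have $|V_j|/n\to e^{-d_j}\mu_j/M$, where $\mu_j$ is the value of $\mu$ at that root. For large $n$, therefore, $|W|/(n-2)\le3K_3/M\le3/16$, and (T1) holds for some $\delta>0$.

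Let $\pi_W(x)$ be the part of $\pi(x)$ contributed by clades strictly inside $W$. The remaining part is the same for all $x\in W$. For $x\in V_j$, the stem of $V_j$ contributes at least $5K_{j-1}-o(1)$ to $M\pi_W(x)$. The whole of $M\pi_W(x)$ is at most $2K_3/J+2e^{-2}K_j+e^{-2}K_j+o(1)$, where the three terms bound the contributions of the stem of $U$, the stem of $V_j$, and the interior of $V_j$. So, for large $n$,
\[
4K_{j-1}\le M\pi_W(x)\le K_j\qquad(x\in V_j).
\]
Since $M\ell_U\le2$ and $M\le2J$, (T3) holds for any $\delta\le1/(2J)$. Also $\pi_W\le1/16$.

Now let $V,x,x',y$ be as in (T2). Summing over the clades $V'\supseteq V$ that do not contain $y$, we have
\[
\sigma(x,x')-\sigma(x,y)\ge\sum_{V'}\ell_{V'}\Big(1-\frac{|V'|-1}{n-2}\Big)-\pi_W(x').
\]
Every summand is nonnegative, and the one with $V'=V$ is at least $13/16$. So (T2) holds for any $\delta\le3/4$.

\smallskip
\emph{Step 4: parity.} We have found, almost surely, a random $\delta>0$ and $R$ random vertices that are the roots of the targets of disjoint $\delta$-traps for all large $n$. It remains to control the parities of their clades.

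Name vertices by their left--right paths from the root. Fix $R$ names whose clades are disjoint and do not cover all leaves. We claim that, conditionally on any event $F$ of positive probability, the parities of these clades in $S_n$ converge in law to the uniform distribution on $\{0,1\}^R$. By approximation, it suffices to treat $F\in\mathcal F_i$ on which all $R$ vertices have already appeared. After $T_i$, the sizes of the $R$ clades and of the remainder form a P\'olya urn. Its draws are a mixture of i.i.d.\ sequences in which every color has positive probability. In such a sequence, a nonempty set of the first $R$ colors has total probability $\theta\in(0,1)$. The expectation of $-1$ raised to its number of draws is $(1-2\theta)^{n-i}\to0$. This proves the claim.

Apply the claim to each of the countably many possible values of our random $R$-tuple, with $F$ the event that this value occurs. The number of odd targets then converges in law to $\mathrm{Bin}(R,1/2)$. The lemma follows by choosing $R$ large, then $\delta$ small, and then $n$ large.
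\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:yule}]
Almost surely $T_n/\log n\to1$. So, for large $n$, with probability at least $1-\rho$ we have $T_n\le2\log n$ and three traps as in Lemma~\ref{lem:traps}. Fix such a tree and put $c_\rho=\delta/2$. The species tree has height $h\le2(\log n)/\lambda\le2/(n\log n)$, so its value of $\Lambda$ is at most $n/\log n$. All estimates below are uniform in the tree, $\lambda$ and $m$.

Let $\{y_1,y_2\}$ be a pair that minimizes $\sigma$. One of the three traps contains neither leaf. We show that, with probability $1-o(1)$, its target $U$ is not in $\XII$.

\paragraph{Gene trees.} By (T1), $\binom n{|U|}\ge2^{\delta n}$. Lemma~\ref{lem:clade}(iv) gives $\kappa(U)+\kappa(U^c)\le2^{-\delta n}e^{o(n)}$. Since $m\le e^{\delta n/2}$, we have $U\notin\XI$ with probability $1-o(1)$.

\paragraph{Greedy consensus.} By Lemma~\ref{lem:clade}(i)--(iii), each bipartition with a side of size two has probability between $1/(2n)$ and $C/n$. Every other nontrivial bipartition has probability at most $C/n^2$. Since $m\ge n^2\log^6n$, we can apply Chernoff's bound to all bipartitions at once, with $t=1/(4n)$ and $t=1/100$. With probability $1-o(1)$, the tree $G_\tau$ is a star for all $\tau\ge1/100$, and all pairs precede all other nontrivial bipartitions in the scan for $G_0$. As $n$ is even, $G_0$ then contains a perfect matching of the species. The odd set $U$ separates a matched pair, so it is incompatible with $G_0$. The only possible sources of $U$ that remain are UPGMA and the caterpillars, both applied to all species.

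\paragraph{The similarity.} By~\eqref{eq:quartet}, a quartet with internal length $d\le2h$ has probabilities $\frac13+\frac23d+O(h^2)$ and $\frac13-\frac13d+O(h^2)$. Consider the stem of a clade with $k$ leaves. Its first-order contribution to $\E\hat s(x,y)$ is $\ell_V/(3\lambda)$ times
\[
(n-k)(n-k-1),\qquad-(k-1)(n-k-1),\qquad\text{or}\qquad k(k-1),
\]
according as the clade contains two, one or none of $x,y$. Subtracting $k(k-1)$ leaves $(n-1)(n-2k)$, $-(n-1)(k-1)$ and $0$. Hence
\[
\E\hat s(x,y)=s_0+\frac{(n-1)(n-2)}{3\lambda}\,\sigma(x,y)+O(n^2h^2),
\]
where $s_0$ does not depend on the pair. By Hoeffding's inequality, with probability $1-o(1)$ all similarities are within $n^2\sqrt{2(\log n)/m}$ of their means. Both $\lambda h^2$ and $\lambda\sqrt{(\log n)/m}$ tend to zero. So an increasing affine function of $\hat s$ is uniformly within $\delta/3$ of $\sigma$. Every inequality for $\sigma$ with margin $\delta$ therefore holds strictly for $\hat s$.

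By (T3), for all $x_j\in V_j$,
\begin{equation}\label{eq:reverse}
\sigma(x_2,x_1)\ge\sigma(x_2,x_3)+\delta,\qquad\sigma(x_3,x_1)\ge\sigma(x_3,x_2)+\delta .
\end{equation}

\paragraph{UPGMA.} Each set $V$ in (T2) becomes a cluster. Otherwise, consider the first merger of a cluster $P\subsetneq V$ with a cluster outside $V$. At that time there is another cluster inside $V$, and by (T2) it is more similar to $P$, a contradiction. In particular $U^c$ is not a cluster, since it meets $W$ and neither set contains the other. If $U$ were a cluster, it would be formed by merging $V_2$ with $V_3$, while some cluster is still contained in $V_1$. By~\eqref{eq:reverse}, that cluster is more similar to $V_2$ than $V_3$ is. This is again a contradiction.

\paragraph{Caterpillars.} By~\eqref{eq:reverse}, a caterpillar that starts in $U$ lists $V_1$ before it has completed $U$. Now suppose that it starts at $z\notin U$, and pick $x_2\in V_2$ and $x_3\in V_3$. We claim that some $y\in\{y_1,y_2\}\setminus\{z\}$ satisfies $\sigma(z,y)\le\sigma(z,x_3)$. This is immediate if $z\in\{y_1,y_2\}$. Otherwise, note that $-2\sigma$ differs from the path metric of $S_n$ only by terms that depend on a single leaf, so it satisfies the four-point condition. After exchanging $y_1$ and $y_2$ if necessary,
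\[
\sigma(z,y_1)+\sigma(x_3,y_2)\le\sigma(z,x_3)+\sigma(y_1,y_2)\le\sigma(z,x_3)+\sigma(x_3,y_2),
\]
which proves the claim. Since $w(z,\cdot)$ is constant on $U$, (T3) gives $\sigma(z,y)\le\sigma(z,x_3)\le\sigma(z,x_2)-\delta$. The caterpillar thus lists $x_2\in U$ before $y\notin U$, and it does not contain the bipartition $U|U^c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:osc}}\label{app:osc}

\begin{proof}
Let $H(x)=-x\log x-(1-x)\log(1-x)$. Choose $1/8\le\alpha_1<\dots<\alpha_k\le1/6$, and put $\beta_0=H(1/3)$ and $\beta_i=H(1/3+\alpha_i)$. The $\beta_i$ are increasing. Choose $\epsilon>0$ with $\beta_i-\beta_{i-1}\ge4\epsilon$ for all $i$, and an integer $r\ge2$ with $2^{-r}<\rho$. Let $N$ be a large multiple of $6$, and set
\[
m_i=\lceil e^{(\beta_i-\epsilon)N}\rceil,\qquad m_i'=\lceil e^{(\beta_i+\epsilon)N}\rceil,\qquad f_i=(e^{\epsilon N}m_i')^{-1/2}.
\]
We also allow $m_k'$ to be any larger integer, with $f_k$ given by the same formula. All limits below are as $N\to\infty$, uniformly in this choice.

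A gadget of \emph{type $i$} has parameters $\eta=N^{-1/2}$ and $f=N^{-3}$ in~\eqref{eq:param}, and top tree
\[
\big(((B_1,B_2),A_3),A_4\big),\qquad B_1=(a,A_1),\quad B_2=(b,A_2).
\]
The sizes satisfy $|B_1|+|B_2|=|A_3|=|A_4|=N/3$, and $|B_1|$ is the largest odd integer not exceeding $\alpha_iN$. The stem of $B_1\cup B_2$ is the \emph{critical} branch and has length $f_i$. The other seven top branches have length $N^{-3}$. The species tree $S$ consists of $r$ gadgets of each type, joined by long branches. Thus $n=krN$.

The two alternatives to $B_1\cup B_2$ are the \emph{rivals} $B_1\cup A_3$ and $B_2\cup A_3$. Both are hidden sets, and their sizes add up to $N$. Every proper true clade of a gadget has at most $N/3$ or exactly $2N/3$ leaves. Since $\Lambda\le\sqrt N$, Lemma~\ref{lem:clade}(iv) gives
\begin{equation}\label{eq:rates}
\kappa(V)\ge e^{-\beta_0N-o(N)}\ \text{ for true clades},\qquad\kappa(V)=e^{-\beta_iN+o(N)}\ \text{ for rivals of type $i$}.
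\end{equation}

\paragraph{Step 1: success at $m_i$.} By~\eqref{eq:rates} and Lemma~\ref{lem:hide}, with probability $1-o(1)$ all bipartitions of $S$ are in $\XI$, and no rival of type $j\ge i$ is in $\XII$.

Call an internal branch \emph{solid} unless it is a critical branch of type $j\ge i$. The shortest solid length $\ell$ satisfies $\ell\le1$ and $m_i\ell^2\ge e^{\epsilon N}/2$. By Hoeffding's inequality, with probability $1-o(1)$ all quartet frequencies are within $\ell/n^4$ of their means. A binary tree that lacks a solid bipartition contains one that is incompatible with it. It therefore disagrees with $S$ on a quartet of internal length at least $\ell$. By~\eqref{eq:quartet}, its score is below that of $S$ by at least
\[
(1-e^{-\ell})-2\binom n4\frac{\ell}{n^4}>0 .
\]
Since $S$ is feasible, the output contains all solid bipartitions. At each remaining branch it contains either the true clade or a rival. The rivals are not available, so the output is $S$.

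\paragraph{Step 2: noise at a critical branch.} Fix a gadget of type $i$, and let $S'$ be $S$ with $B_1\cup B_2$ replaced by $B_1\cup A_3$. The score of $S'$ minus that of $S$ is the average, over the genes, of
\[
\xi=\sum\big[\mathbf 1(xz|yu)-\mathbf 1(xy|zu)\big].
\]
The sum is over $x\in B_1$, $y\in B_2$, $z\in A_3$ and all species $u$ outside these three sets. The integer $\xi$ depends only on the rooted gene tree of the gadget. It satisfies $|\xi|\le n^4$ and, by~\eqref{eq:quartet}, $|\E\xi|\le n^4f_i$.

We next bound its variance from below. With probability $e^{-\Lambda}\ge e^{-\sqrt N}$, no merger occurs below the root of the gadget, and its gene tree is that of a single population. Condition on this event, and fix $y\in B_2$ and $z\in A_3$. For each rooted tree $T$ on the other $N-2$ leaves, the gene trees $((T,z),y)$ and $((T,y),z)$ are equally likely. They differ only on quartets that contain $y$, $z$ and a leaf outside the gadget, so their values of $\xi$ differ by $2|B_1|(n-N)$. At least one of the two therefore has $\xi\ne0$. Trees of the first form have total probability $\Phi(N-1,1)\Phi(N-2,1)\ge N^{-4}$. Thus
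\[
\operatorname{Var}\xi\ge e^{-\sqrt N}N^{-4}-(\E\xi)^2\ge e^{-o(N)}.
\]
For $m_1\le m\le m_i'$, it follows that
\[
\frac{\sqrt m\,|\E\xi|}{\sqrt{\operatorname{Var}\xi}}\le e^{-\epsilon N/2+o(N)}\to0,\qquad
\frac{\E|\xi-\E\xi|^3}{\sqrt m\,(\operatorname{Var}\xi)^{3/2}}\le\frac{2n^4}{\sqrt{m\operatorname{Var}\xi}}\to0 .
\]
By the Berry--Esseen theorem, $S'$ scores strictly higher than $S$ with probability $1/2+o(1)$. These events are independent for the $r$ gadgets of type $i$. At least one of them occurs with probability $1-2^{-r}-o(1)$.

\paragraph{Step 3: failure at $m_i'$.} By~\eqref{eq:rates}, when $m=m_i'$ all rivals of type $i$ are in $\XI$ with probability $1-o(1)$. Each tree $S'$ is then feasible whenever $S$ is. By Step 2, constrained ASTRAL is correct with probability at most $2^{-r}+o(1)<\rho$. For ASTRAL* every tree is feasible, so Step 2 with $i=k$ gives the same bound for all $m\in[m_1,m_k']$.
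\end{proof}

\end{document}
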